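\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\top}
\newcommand{\veps}{\varepsilon}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\bsm}{\left(\begin{smallmatrix}}
\newcommand{\esm}{\end{smallmatrix}\right)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sm}{softmax}

\title{A Classification of Multi-Game Dynamics\\ off the Wright Manifold}
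\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix games played simultaneously by one population evolve independently on the Wright manifold. On the other invariant leaves of the simplex they are coupled by correlations. We determine which games produce complicated attractors in this way. Consider a set of games, each with a unique interior equilibrium, and allow arbitrarily many copies of each. If all games are potential, or all are contractive, or all have nonnegative trace at equilibrium, then every attractor within an interior leaf contains a rest point. In every other case, each nowhere vanishing vector field on a closed manifold is realized on a normally attracting invariant manifold, for an open set of leaves, up to a constant time change and an arbitrarily small $C^r$ error. Hawk--Dove, a coordination game and Rock--Paper--Scissors together suffice. The key step is a necessary and sufficient condition for correlations among copies of a game to make its interior equilibrium linearly stable. This condition can hold even for saddles.
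\end{abstract}

\noindent\textbf{Keywords:} Replicator dynamics, Multi-game dynamics, Wright manifold, Exponential families, Universality

\tableofcontents

\section{Introduction}

\subsection{Overview, Contribution}
In the \emph{multi-game dynamics} of \citet{Hashimoto}, each individual carries one strategy for each of several matrix games and collects the sum of the payoffs. The payoff in one game does not depend on what is played in another. \citet{Boll} showed that the product distributions form an invariant submanifold, a generalized \emph{Wright manifold}, on which the games evolve separately.

A typical population does not lie on this submanifold, and its games interact through correlations between strategies. This interaction has mainly been studied in examples and low-dimensional cases. \citet{CGW} treated two games with two strategies each. \citet{CC} gave an example in which the joint dynamics is inconsistent with the separate dynamics. \citet{Hashimoto} found that a game with an evolutionarily stable state (ESS) need not converge to it when other games are played, and \citet{VG} considered multi-player interactions.

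The present paper determines which games can generate complicated behavior through correlations alone. Throughout, each game has a unique interior equilibrium, the number of copies of a game is unrestricted, and stability refers to the invariant \emph{leaves} that foliate the open simplex.
\begin{itemize}
\item \emph{Classification} (Theorem~\ref{thm:class}). There are exactly three obstructions to an attractor without a rest point: all games are potential, all are contractive, or all have nonnegative trace. If none applies, then every flow without rest points on a closed manifold occurs on an attractor, up to a constant time change and an arbitrarily small error.
\item \emph{Stabilization} (Theorem~\ref{thm:stab}). Correlations among copies of a game can make its equilibrium linearly stable exactly if the trace is negative and the game is either not potential or has an interior ESS.
\item \emph{Observation} (Theorem~\ref{thm:obs}). Let a game with an interior ESS be played alongside unobstructed games. Its strategy frequencies can approximately follow any smooth signal that is generated by such a flow and has the ESS as time average along every orbit.
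\end{itemize}

Universality results for population dynamics go back to \citet{Smale}. \citet{KV} obtained such results for Lotka--Volterra systems, and \citet{AFP} showed that replicator dynamics of matrix games approximate arbitrary flows on finite time intervals. In these works the interactions are designed for the target flow. Here the payoff matrices are fixed in advance and the games do not interact. The target is encoded only in the number of copies and in the initial state, and the realization holds for all times.

The role of strategy covariances is familiar from the theory of strong stability \citep{Hines,Cressman}, where mixed phenotypes allow any covariance. In a multi-game, the covariance within each game is fixed by its equilibrium and the covariances between games must come from a distribution on pure strategies. These constraints cause the trace obstruction and are the main difficulty in the proofs.

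\subsection{Organization}
Section~\ref{sec:prelim} describes the leaves and defines realization of a flow. Section~\ref{sec:class} contains the classification. Sections~\ref{sec:stab} and~\ref{sec:obs} treat stabilization and observation, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:lem} collects lemmata from linear algebra and Appendix~\ref{app:proofs} contains the longer proofs.

\subsection{Basic Notation}
We write $[k]=\{1,\dots,k\}$. The open probability simplex in $\R^c$ is $\mc S_c$, its tangent space is $T_0\mc S_c$, and $\Pi_0$ is the orthogonal projection onto that space. The replicator operator is $R_x=\Diag(x)-xx^\T$, and $\sm(u)_j=e^{u_j}/\sum_ke^{u_k}$. The direct sum of $k$ copies of a matrix $G$ is $G^{\oplus k}$. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part, and \emph{hyperbolic} if none has zero real part. We identify $G$ with the bilinear form $\la v,Gw\ra$. A symmetric positive semidefinite matrix $\Sigma$ \emph{stabilizes} $G$ if $\Sigma G$, or equivalently $G\Sigma$, is Hurwitz. If such a $\Sigma$ exists, $G$ is \emph{stabilizable}.

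\section{Preliminaries}\label{sec:prelim}

\subsection{Multi-Game Dynamics, Leaves}
A matrix game $A\in\R^{c\times c}$, $c\ge2$, is \emph{regular} if it has exactly one Nash equilibrium $x^*$ in $\mc S_c$. Then $B=\Pi_0A|_{T_0\mc S_c}$ is invertible and $\Pi_0Ax=B(x-x^*)$. The game is \emph{potential} if $B$ is symmetric, and \emph{contractive} if $\la v,Bv\ra\le0$ for all $v$. Contractive games are the stable games of \citet{HSand}. The state $x^*$ is an ESS exactly if $\la v,Bv\ra<0$ for all $v\ne0$, in which case we call $B$ negative definite. The \emph{trace} of the game is the trace of the replicator Jacobian at $x^*$,
\begin{equation}
\tau(A)=\tr(AR_{x^*})=\sum_jx_j^*A_{jj}-\la x^*,Ax^*\ra .
\end{equation}

A \emph{multi-game} is a tuple $\bA=(A^{(1)},\dots,A^{(n)})$ of regular games. Its $k$-th \emph{power} $\bA^k$ repeats the tuple $k$ times. A \emph{state} is a strictly positive distribution $p$ on the set of types $\gamma\in[c_1]\times\dots\times[c_n]$. Following \citet{Boll}, let $M$ be the linear map which computes the $n$ marginals, $Q=M^\T$, and $\bar A=\bigoplus_iA^{(i)}$. The multi-game dynamics is
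\begin{equation}\label{eq:mg}
\dot p=R_p[Q\bar AMp].
\end{equation}
We put $E=\bigoplus_iT_0\mc S_{c_i}$, $B=\bigoplus_iB^{(i)}$, $\tau=\sum_i\tau(A^{(i)})$ and write $x^*$ for the tuple of equilibria. A type $\gamma$ is represented by the vector $\xi(\gamma)=Me_\gamma-x^*\in E$, and $\Sigma(p)$ is the covariance of $\xi$ under $p$. The \emph{leaf} through $p$ is the exponential family
\begin{equation}
p_\theta(\gamma)=p(\gamma)\,e^{\la\theta,\xi(\gamma)\ra-\psi_p(\theta)},\qquad
\psi_p(\theta)=\log\sum_\gamma p(\gamma)e^{\la\theta,\xi(\gamma)\ra},\qquad\theta\in E .
\end{equation}
The leaves partition the open simplex, and the Wright manifold is one of them. The next lemma adapts classical facts \citep{Akin,HS} to this setting.

\begin{lemma}[\textbf{Leaf Lemma}]\label{lem:leaf}
Each leaf is invariant under \eqref{eq:mg}, and the dynamics on it reads
\begin{equation}\label{eq:leaf}
\dot\theta=B\nabla\psi_p(\theta),\qquad\nabla\psi_p(\theta)=Mp_\theta-x^*,\qquad\nabla^2\psi_p(\theta)=\Sigma(p_\theta)>0 .
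\end{equation}
\begin{itemize}
\item[(a)] Each leaf has exactly one rest point. It minimizes $\psi_p$, has marginals $x^*$, and its Jacobian has trace $\tau$.
\item[(b)] Along an orbit that is relatively compact in its leaf, the time average of the marginals tends to $x^*$.
\item[(c)] Each leaf carries a smooth volume form which the flow multiplies by $e^{\tau t}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y=Mp_\theta-x^*$. Up to a term independent of $\gamma$, the payoff of $\gamma$ is $\la\xi(\gamma),By\ra$. This gives \eqref{eq:leaf}. The origin is interior to the convex hull of the $\xi(\gamma)$, so $\psi_p$ is strictly convex and coercive. Hence the rest point exists and is unique. Integrating $y=B^{-1}\dot\theta$ gives (b).

The divergence of \eqref{eq:leaf} is $\tr(B\Sigma)=\EE\la\xi,B\xi\ra-\la y,By\ra$. Since $B$ is block diagonal, the first term is an affine function $\tau+\la l,y\ra$ of the marginals. This completes (a). Finally $\dot\psi_p=\la y,By\ra$, so the divergence with respect to the density $\exp(\psi_p(\theta)-\la l,B^{-1}\theta\ra)$ equals $\tau$.
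\end{proof}

An \emph{attractor} in a leaf is a nonempty compact invariant subset of the leaf which uniformly attracts one of its neighborhoods in the leaf.

\subsection{Realization of Flows}
\begin{definition}[\textbf{Realization}]\label{def:real}
Let $X$ be a smooth vector field on a closed manifold $K$, let $r\ge1$ and $\veps>0$. A smooth vector field $Y$ \emph{realizes} $X$ with accuracy $(r,\veps)$ if there are $\lambda>0$ and a $C^{r+1}$ embedding $\iota$ of $K$ with $Y$-invariant image such that:
\begin{itemize}
\item[(a)] $\iota^*Y=\lambda X'$ with $\|X'-X\|_{C^r}<\veps$.
\item[(b)] There are $C,a,b$ with $0\le(r+1)a<b$ such that the linearized flow is bounded by $Ce^{a|t|}$ on the tangent bundle of $\iota(K)$ for $t\in\R$, and by $Ce^{-bt}$ on the normal quotient bundle for $t\ge0$.
\end{itemize}
\end{definition}

We use two standard results on normally hyperbolic manifolds.
\begin{itemize}
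\item[(P)] \emph{Persistence} \citep{Fen71,HPS}. If $Y$ realizes $X$, then $\iota(K)$ is an attractor. Every field that is sufficiently $C^{r+1}$-close to $Y$ near $\iota(K)$ realizes $X$ with the same accuracy and the same $\lambda$, through a nearby embedding.
\item[(F)] \emph{Slow--fast systems} \citep{Fen79}. Consider a smooth system $\dot z=f(z,u,\delta)$, $\delta\dot u=g(z,u,\delta)$. Suppose that $g(z,u_0(z),0)=0$, that $\partial_ug$ is Hurwitz at these points, and that $f(z,u_0(z),0)$ realizes $X$ through $\iota$. Then for small $\delta>0$ the full system realizes $X$ with the same accuracy and the same $\lambda$, through embeddings that tend to $(\iota,u_0\circ\iota)$.
\end{itemize}
Statement (F) is (P) applied inside Fenichel's slow manifold, which has any prescribed finite smoothness and attracts at a rate of order $1/\delta$.

\section{Classification of Multi-Game Dynamics}\label{sec:class}

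Let $\mc B$ be a set of regular games. A multi-game \emph{over} $\mc B$ is a tuple of games from $\mc B$, with repetitions allowed.

\begin{theorem}[\textbf{Classification Theorem}]\label{thm:class}
For a set $\mc B$ of regular games, the following are equivalent.
\begin{itemize}
\item[(i)] $\mc B$ contains a game that is not potential, a game that is not contractive, and a game with negative trace. These games need not be distinct.
\item[(ii)] Some leaf of some multi-game over $\mc B$ has an attractor without a rest point.
\item[(iii)] For every nowhere vanishing smooth vector field $X$ on a closed manifold and every $(r,\veps)$, there are a multi-game over $\mc B$ and a nonempty open set of states $p$ such that the dynamics on the leaf through $p$ realizes $X$ with accuracy $(r,\veps)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(iii) is proved in Section~\ref{proof:univ}. For (iii)$\Rightarrow$(ii), realize a rotation of the circle.

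For (ii)$\Rightarrow$(i), let $\Lambda$ be an attractor without a rest point and put $y=\nabla\psi_p$. Suppose all games are potential. Then $\frac12\la y,By\ra$ has time derivative $\la By,\Sigma By\ra>0$ on $\Lambda$, which is impossible on a compact invariant set.

Suppose all games are contractive. Then $\psi_p$ is nonincreasing along orbits. A minimizer of $\psi_p|_\Lambda$ is not a critical point of $\psi_p$, so arbitrarily close to it there are points with smaller $\psi_p$. Their orbits cannot approach $\Lambda$.

Suppose all traces are nonnegative. By Lemma~\ref{lem:leaf}(c), the volume of a bounded open neighborhood of $\Lambda$ does not decrease under the flow. This volume exceeds that of $\Lambda$, so the neighborhood cannot be attracted uniformly.
\end{proof}

We call $\mc B$ \emph{universal} if these conditions hold. By (P), the realizations in (iii) attract an open set of initial states of the full simplex, each state being attracted within its own leaf. They also survive small perturbations of all payoff matrices. Structurally stable flows without rest points, such as Anosov flows, are realized exactly up to orbit equivalence. Some restriction on the zeros of $X$ is unavoidable, because a leaf has only one rest point.

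Table~\ref{tab} lists three textbook games. Together they are universal, while each pair of them meets one of the three obstructions.

\begin{table}[ht]
\centering
\caption{A minimal universal set of games.}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Hawk--Dove & Coordination & Rock--Paper--Scissors\\ \midrule
Payoff & $\bsm0&1\\1&0\esm$ & $\bsm1&0\\0&1\esm$ & $\bsm0&-1&1\\1&0&-1\\-1&1&0\esm$\\[2mm]
Potential & yes & yes & no\\
Contractive & yes & no & yes\\
Trace & $-1/2$ & $1/2$ & $0$\\ \bottomrule
\end{tabular}
\end{table}

A single game can be universal even if its own dynamics is stable.

\begin{corollary}[\textbf{Contractive or Universal}]
A matrix game with a linearly stable interior equilibrium is either contractive or universal.
\end{corollary}
\begin{proof}
As $BR_{x^*}$ is Hurwitz, the game is regular and has negative trace. If $B$ is symmetric, it is negative definite. So a game that is not contractive satisfies (i).
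\end{proof}

For example, the game $\bsm0&6&-4\\-3&0&5\\-1&3&0\esm$ of \citet{Zeeman} has a linearly stable equilibrium at the barycenter and satisfies $\la v,Bv\ra=5$ for $v=e_1-e_3$. It is therefore universal.

\section{Stabilization by Correlation}\label{sec:stab}

An attractor must attract in the directions of all copies of all games, including those that are unstable on their own. The linear version of this problem has a complete answer.

\begin{theorem}[\textbf{Stabilization Theorem}]\label{thm:stab}
Let $\bA$ be a multi-game of regular games. Some power of $\bA$ has a leaf whose rest point is linearly stable within the leaf if and only if $\tau<0$ and $B$ is either not symmetric or negative definite.
\end{theorem}
\begin{proof}
Section~\ref{proof:stab}.
\end{proof}

For example, the game $\bsm0&2&-1\\2&0&-1\\1&0&0\esm$ is not potential, and its barycenter is a saddle with eigenvalues $1/3$ and $-2/3$. Sufficiently many suitably correlated copies are linearly stable at this equilibrium, although \emph{every} copy is unstable on the Wright manifold.

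The proof first relaxes the constraint on the marginals. A \emph{move} is a difference $\xi(\gamma)-\xi(\gamma')$. We write $\mc D$ for the set of moves of $\bA$, so that $\mc D^n$ is the set of moves of $\bA^n$. A \emph{move covariance} is a nonnegative combination of matrices $ww^\T$, where $w$ ranges over moves. To first order, these are the covariances created by rare deviations from pure types.

\begin{proposition}[\textbf{Stabilization by Moves}]\label{prop:moves}
If $B$ is not symmetric and $\tau<0$, then $B^{\oplus n}$ is stabilized by a move covariance for some $n$.
\end{proposition}
\begin{proof}
Section~\ref{proof:moves}.
\end{proof}

The idea is as follows. Finitely many copies can be arranged into a \emph{controller}, which stabilizes an unlimited number of further copies on separate time scales. The controller itself is left unstable. We use it to build a second kind of controller which is stable, and then let the second kind stabilize the first.

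\section{Observing a Single Game}\label{sec:obs}

Suppose that only one game is observed and that it has an interior ESS. By Lemma~\ref{lem:leaf}(b), its marginal averages to the ESS along every orbit of an attractor, whatever else is played. The next theorem shows that this is essentially the only constraint. It strengthens the observation of \citet{Hashimoto} that convergence to the ESS can fail.

\begin{theorem}[\textbf{Observation Theorem}]\label{thm:obs}
Let $\mc B$ satisfy condition (i) of Theorem~\ref{thm:class} and let $A^{(0)}$ be a game with an ESS $x^0\in\mc S_{c_0}$. Let $X$ be a nowhere vanishing smooth vector field on a closed manifold $K$, and let $x\colon K\to\mc S_{c_0}$ be a smooth map with time average $x^0$ along every orbit of $X$.

For every $(r,\veps)$ there are a multi-game, consisting of $A^{(0)}$ and games from $\mc B$, and a nonempty open set of states with the following property. On the leaf through each of these states, the dynamics realizes $X$ with accuracy $(r,\veps)$, and the marginal of $A^{(0)}$ at $\iota(k)$ is within $\veps$ of $x(k)$ for all $k\in K$.
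\end{theorem}
\begin{proof}
Section~\ref{proof:univ}.
\end{proof}

Taking $K$ to be a circle, every smooth closed curve in $\mc S_{c_0}$ with mean $x^0$ is approximately the trace of an attracting periodic orbit. The curve may pass arbitrarily close to the pure strategies.

\section{Conclusion}\label{sec:concl}
For regular games, three elementary conditions on the payoff matrices decide whether multi-game dynamics can have attractors without rest points inside the leaves. When they can, they approximate every flow without rest points on a closed manifold. The decoupling on the Wright manifold thus gives little information about the other leaves.

The constructions use very many copies, and we give no bound on their number. It remains open how many are needed for a given flow, and whether two copies of a game always suffice in Theorem~\ref{thm:stab} when they meet the determinant condition $\det(-B^{\oplus2})>0$. The paper also does not address attractors on the boundary of the simplex or games with a continuum of interior equilibria.

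\appendix

\section{Additional Lemmata}\label{app:lem}

Let $G$ be an invertible form on a space $W$ and let $V$ be a subspace on which the restricted form $G|_V$ is invertible. Let $\pi\colon W\to W/V$ be the quotient map. The \emph{Schur complement} $G/V$ is the form on $W/V$ defined by
\begin{equation}\label{eq:schur}
(G/V)^{-1}=\pi G^{-1}\pi^\T .
\end{equation}
Use $\{w:\la v,Gw\ra=0\text{ for all }v\in V\}$ as a complement of $V$. Then $G$ is block lower triangular with diagonal blocks $G|_V$ and $G/V$. In particular, $\det(-G)$ has the sign of $\det(-G|_V)\det(-G/V)$. A stabilizable $G$ satisfies $\det(-G)>0$, and a negative definite $G$ is stabilized by every positive definite matrix.

The first lemma is a block version of the argument of \citet{FF}.

\begin{lemma}\label{lem:scales}
Let $\Sigma_V\ge0$ have range $V$ and stabilize $G|_V$. Let $\Sigma'\ge0$ be such that $\pi\Sigma'\pi^\T$ stabilizes $G/V$. Then $\Sigma_V+\eta\Sigma'$ stabilizes $G$ for all small $\eta>0$.
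\end{lemma}
\begin{proof}
In the block form above, $\Sigma_VG=(\Sigma_VG|_V)\oplus0$, and the lower right block of $\Sigma'G$ is $\pi\Sigma'\pi^\T(G/V)$. The eigenvalues of $(\Sigma_V+\eta\Sigma')G$ are therefore $\mu+o(1)$ and $\eta(\mu'+o(1))$, where $\mu$ and $\mu'$ run through the eigenvalues of these two Hurwitz matrices.
\end{proof}

\begin{lemma}\label{lem:hyp}
If $G$ is invertible and not skew-symmetric, then $\Sigma G$ is hyperbolic for a dense set of symmetric $\Sigma$. If in addition $G$ is negative semidefinite, then each positive definite $\Sigma$ in this set stabilizes $G$.
\end{lemma}
\begin{proof}
We show by induction on the dimension that some $\Sigma G$ has nonzero real eigenvalues of distinct moduli. In dimension one this is clear. Otherwise choose $v$ with $\la v,Gv\ra\ne0$ such that the quadratic form of $G^{-1}$ does not vanish on $v^\perp$. This is possible because a nonzero quadratic form vanishes on at most two hyperplanes. By \eqref{eq:schur}, $G/\R v$ is not skew-symmetric, and the eigenvalue expansion in the preceding proof gives the induction step.

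Hence the product $\prod_{i\le j}(\mu_i+\mu_j)$ over the eigenvalues of $\Sigma G$ is a nonzero polynomial in $\Sigma$. Wherever it does not vanish, $\Sigma G$ is hyperbolic. For the last claim, $\Sigma G$ is similar to the negative semidefinite matrix $\Sigma^{1/2}G\Sigma^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $B\in\R^{d\times d}$ be invertible and not symmetric, with indefinite quadratic form, and let $m\ge1$.
\begin{itemize}
\item[(a)] There are finitely many integer $d\times m$ matrices $f$ such that, for all $B'$ near $B$, the matrices $f^\T B'f$ positively span $\R^{m\times m}$.
\item[(b)] There is a finite set $\mc E$ of $m\times d$ matrices with even integer entries such that the matrices $gB^{-1}g^\T$, $g\in\mc E$, positively span $\R^{m\times m}$. Any two matrices in $\R^{m\times m}$ whose determinants are nonzero and of equal sign are joined by a polygonal path of invertible matrices with edges $\ell_k\,g_kB^{-1}g_k^\T$, where $\ell_k>0$ and $g_k\in\mc E$.
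\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $\la Y,f^\T Bf\ra\ge0$ for all integer $f$, and hence for all real $f$. Taking $f=v\phi^\T$ with both signs of $\la v,Bv\ra$ shows that $Y$ is skew-symmetric. Taking $f=v\phi^\T\pm v'\phi'^\T$ then gives
\[
(\la v,Bv'\ra-\la v',Bv\ra)\,\la\phi,Y\phi'\ra=0,
\]
so $Y=0$. The convex cone generated by the $f^\T Bf$ is thus dense, and so it is the whole space. Finitely many generators suffice, and positive spanning is an open condition. This proves (a).

Apply (a) to $B^{-1}$ and put $g=2f^\T$. Two matrices as in (b) are joined by a path of invertible matrices. Subdivide it finely and write each increment as a nonnegative combination of the $gB^{-1}g^\T$ with small coefficients.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $B$ be as in Lemma~\ref{lem:cone} and stabilizable. Let $G$ and $F$ be square matrices with $\det(-G)>0$ and $\det(-F)>0$. Then for some $k$ the form $G\oplus B^{\oplus k}$ has a subspace $V$ on which it is stabilizable and whose Schur complement is $F$, in suitable coordinates. The empty matrix $F$ is allowed, and then $G\oplus B^{\oplus k}$ is stabilizable.
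\end{lemma}
\begin{proof}
Adjoin copies of $B$ to $G$ and a block $-I$ to $F$ so that the sizes agree. The two determinants then have equal sign. Join the inverses by a path as in Lemma~\ref{lem:cone}(b).

Let $C$ be a point of the path and $t>0$. On the subspace $\{(-\sqrt t\,gv,v)\}$, the form $C^{-1}\oplus B$ restricts to $B+t\,g^\T C^{-1}g$. This is stabilizable for small $t$, uniformly along the path. By \eqref{eq:schur}, the Schur complement has inverse $C+t\,gB^{-1}g^\T$. Finitely many such steps traverse the path. As a last step take the Schur complement along the block $-I$. Lemma~\ref{lem:scales} shows that the form is stabilizable on the total subspace $V$ removed in these steps.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:moves}}\label{proof:moves}

Identify $E$ with $\R^d$ using the basis of vectors $e_j-e_{c_i}$ in the individual games, and identify $B$ with its Gram matrix. Then $\mc D=-\mc D\subset\{0,\pm1\}^d$ contains the unit vectors and their differences. So the move covariances have nonempty interior among the symmetric matrices.

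The number $\tau$ is half the mean of $\la w,Bw\ra$, where $w$ is the difference of two independent samples of $\xi$ with marginals $x^*$. Hence there is a move $z$ with $\la z,Bz\ra<0$. By Lemma~\ref{lem:hyp}, there is a positive definite move covariance $S$ such that $SB$ is hyperbolic. If $SB$ is Hurwitz, we are done. Otherwise $B$ is indefinite, so Lemma~\ref{lem:cone} applies. Let $\Pi_+\ne0$ be the spectral projection of $SB$ onto its unstable subspace.

\paragraph{Step 1: Systems.}
A \emph{system} $(G,\mc P)$ consists of an invertible form $G$ and a finite spanning set $\mc P=-\mc P\ni0$ of \emph{moves}. It is \emph{stable} if a nonnegative combination of the $ww^\T$, $w\in\mc P$, stabilizes $G$. Stability is an open condition on $G$. Direct sums of systems carry the product of the move sets. If $(G|_V,\mc P\cap V)$ is a stable system, we may \emph{eliminate} $V$ and pass to $(G/V,\pi\mc P)$.

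A system is \emph{available} if it arises from a weighted sum
\begin{equation}\label{eq:weighted}
(k_1B\oplus\dots\oplus k_nB,\ \mc D^n),\qquad k_i>0,
\end{equation}
by eliminations, changes of coordinates and discarding of moves. Direct sums and positive multiples of available systems are available. By Lemma~\ref{lem:scales}, if some available system is stable, then so is some system \eqref{eq:weighted}. Steps 2--5 construct such a system.

Let $(G,\mc P)$ be available and $C=G^{-1}$. Let $t>0$ and let $u$ be a linear map with $u\mc D\subset\mc P$. In $G\oplus t^{-1}B$, the subspace $\{(-uv,v)\}$ carries the form
\[
P=t^{-1}B+u^\T Gu,
\]
which we call the \emph{pivot}. If $SP$ is Hurwitz, this subspace can be eliminated. With the quotient map $(w,v)\mapsto w+uv$, formula \eqref{eq:schur} shows that the result is
\begin{equation}\label{eq:step}
C\mapsto C+t\,uB^{-1}u^\T,\qquad G\mapsto G-GuP^{-1}u^\T G,\qquad\mc P\mapsto\mc P+u\mc D .
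\end{equation}
We call this an admissible \emph{step} of \emph{weight} $t$.

\paragraph{Step 2: Controllers.}
A \emph{controller} with parameter $\delta\ne0$ is a system with linear maps $a,b$ on $\R^d$ such that $(a\pm b)\mc D\subset\mc P$ and
\begin{equation}\label{eq:ctrl}
(a,b)^\T G\,(a,b)=\delta^{-1}H,\qquad H=\begin{pmatrix}0&B\Pi_+\\0&0\end{pmatrix}.
\end{equation}
This one-directional form resembles the nullor of network theory \citep{Carlin}.

Take $u=a+\sigma b$ with $\sigma=\pm1$, and put $\delta'=\delta+\sigma t$. Then
\begin{equation}\label{eq:pivot}
tP=B\bigl(I-\Pi_++(\delta'/\delta)\Pi_+\bigr),
\end{equation}
so the step is admissible whenever $\delta'/\delta<0$. Since $u^\T Ga=0$ and $b^\T Gu=0$, the three zero blocks in \eqref{eq:ctrl} are preserved by \eqref{eq:step}. The remaining block becomes
\[
\delta^{-1}B\Pi_+-\sigma\delta^{-2}B\Pi_+P^{-1}B\Pi_+=\delta^{-1}(1-\sigma t/\delta')B\Pi_+=\delta'^{-1}B\Pi_+ .
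\]
The result is thus a controller with parameter $\delta'$.

A sequence of such steps of total weight $\ell$ that restores $\delta$ has $\sum\sigma t=0$. It therefore replaces $C$ by
\[
C+\ell D,\qquad D=aB^{-1}a^\T+bB^{-1}b^\T .
\]
For \emph{every} real $\ell$, the matrix $C+\ell D$ has the same determinant as $C$, and its inverse again satisfies \eqref{eq:ctrl}. This follows from the Woodbury identity, because $(B^{-1}\oplus B^{-1})H$ has square zero.

\paragraph{Step 3: An available controller exists.}
Choose integer $d\times2d$ matrices $f_1,\dots,f_q$ as in Lemma~\ref{lem:cone}(a). Let $v_1,\dots,v_l$ be a list of unit vectors, with repetitions, such that each vector $f_j(v,\pm v)$, $v\in\mc D$, is a combination of the $v_i$ with coefficients in $\{0,\pm1\}$.

In $B\oplus(kB)^{\oplus l}$, regard the $v_i$ as moves of the first summand and let $z_i$ be the move $z$ in the $i$-th further summand. The moves $z_i-v_i$ have Gram matrix $k\la z,Bz\ra I+O(1)$. For large $k$ it is negative definite, and we eliminate their span. Let $(G_0,\mc P_0)$ be the result and let $J$ be the map from the first summand to the quotient. Then
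\[
B'=J^\T G_0J=B+O(1/k).
\]
Since $z_i$ and $v_i$ are identified in the quotient, all vectors $Jf_j(v,\pm v)$ belong to $\mc P_0$.

For large $k$ we can write $H=\sum_j\kappa_jf_j^\T B'f_j$ with all $\kappa_j>0$. Then $\bigoplus_j\kappa_jG_0$ is an available controller with parameter $1$, where $(a,b)$ has components $Jf_j$.

\paragraph{Step 4: Transport.}
From now on we denote a system by the inverse of its form.

\emph{Claim.} Let $Z$ be a system whose moves include the unit vectors, and let $Z'$ be a matrix of the same size with $\det Z\det Z'>0$. There is $\ell>0$, depending only on $Z$ and $Z'$, with the following property. For all $m,m'\ge1$ and every controller $C$ with parameter $1$, if $C^{\oplus m}\oplus Z^{\oplus m'}$ is available, then so is
\[
\bigl(C+(2+\ell/m)D\bigr)^{\oplus m}\oplus Z'^{\oplus m'},
\]
with the same sets of moves.

To prove this, join $Z$ to $Z'$ by a path as in Lemma~\ref{lem:cone}(b) and put $\ell=1+\sum_k\ell_k$. Cut the path into $m$ pieces of equal total weight and assign one controller to each piece. It suffices to show that one controller can move all $m'$ copies along a piece of weight $\ell'$, using any prescribed total weight larger than $2+\ell'$.

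Let $s>0$ be small. A first step of weight $1+s/2$ changes $\delta$ from $1$ to $-s/2$, and a last step of the same weight changes it back. In between, we use \emph{pairs} of steps with $\sigma=+1$ and then $\sigma=-1$, of a common weight $t\in[s,2s]$. By \eqref{eq:pivot} both steps are admissible, and the pair restores $\delta=-s/2$.

For a matrix $g$, a \emph{$g$-cycle} consists of $2^{m'}$ pairs of equal weight, one for each sign vector $\epsilon\in\{\pm1\}^{m'}$. In the pair for $\epsilon$ we use the maps
\[
u=(a\pm b,\ \epsilon_1g,\dots,\epsilon_{m'}g).
\]
When \eqref{eq:step} is summed over a cycle, all off-diagonal blocks cancel. A cycle of total weight $\ell''=2^{m'+1}t$ thus adds $\ell''D$ to the controller and $\ell''gB^{-1}g^\T$ to each of the $m'$ copies. Every weight of at least $2^{m'+1}s$ is a sum of weights of cycles. Two conditions remain to be checked.

\emph{Pivots.} Let $U$ be the row of all maps $u$ in a cycle, and let $G$ be the form at the start of the cycle. The matrices $tP$ in the cycle are the successive block pivots in the Gaussian elimination of
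\[
(B\oplus\dots\oplus B)+t\,U^\T GU .
\]
By \eqref{eq:ctrl}, the contribution of the controller to this matrix depends only on $t/s\in[1,2]$. The contribution of the $m'$ copies is $O(s)$, as long as they stay in a compact set of invertible matrices and $g$ ranges over a fixed finite set. Without the latter contribution, the pivots are given by \eqref{eq:pivot} and form a compact set of matrices stabilized by $S$. Hence all pivots are stabilized by $S$ when $s$ is small.

\emph{Moves.} The requirement that $u$ map $\mc D$ to moves holds at once for the matrix units $g=e_je_1^\T$. By \eqref{eq:step}, after such a cycle we may add the vector $(0,2\epsilon_1e_j,\dots,2\epsilon_{m'}e_j)$ to any earlier move. Indeed, it is the sum of $ue_1$ for $(\sigma,\epsilon)$ and $-ue_1$ for $(\sigma,-\epsilon)$. All $g\in\mc E$ have even integer entries. So after a number of preliminary cycles that is independent of $s$, the requirement holds for all $g\in\mc E$.

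The preliminary cycles displace the copies by $O(s)$. By positive spanning, this displacement is undone by cycles in which each $g\in\mc E$ has a total weight between $2^{m'+1}s$ and $O(s)$. We then follow the edges of the piece exactly. Including the first and last step, the weight used is $2+\ell'+O(s)$. Further pairs with $u=(a\pm b,0)$ bring it to the prescribed value. Discarding the additional moves proves the claim.

\paragraph{Step 5: Two controllers.}
Let $C_1$ be the controller of Step~3, with drift matrix $D_1$, in coordinates given by a basis of moves. After adjoining a second copy, we may assume that it has even size and positive determinant. Define
\[
G_2=\begin{pmatrix}H&I\\-I-H&-I\end{pmatrix}\in\R^{4d\times4d},\qquad C_2=G_2^{-1},
\]
with move set $\mc D^4$. This is a controller with parameter $1$, where $a,b$ are the inclusions of the first two copies of $\R^d$. Let $D_2$ be its drift matrix. The lower right block of $G_2$ and its Schur complement both equal $-I$. Hence $\det G_2=1$, and the system is stable by Lemma~\ref{lem:scales}. By Step~2, $C_2-2D_2$ is also a controller with parameter $1$ and determinant $1$.

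Apply the claim to the single controller $C_1$ and $m$ copies of $Z=(B^{-1})^{\oplus4}$, with $Z'=C_2-2D_2$. This shows that
\[
C_1'\oplus(C_2-2D_2)^{\oplus m}
\]
is available for every $m$, where $C_1'=C_1+(2+\ell)D_1$ does \emph{not} depend on $m$ and has positive determinant.

Now apply the claim to these $m$ new controllers, with $Z=C_1'$ and $Z'=-I$. It follows that
\[
(-I)\oplus\bigl(C_2+(\tilde\ell/m)D_2\bigr)^{\oplus m}
\]
is available, with $\tilde\ell$ independent of $m$. For large $m$ this system is stable. Hence some system \eqref{eq:weighted} is stable.

\paragraph{Step 6: Removing the weights.}
By openness and scaling, we may assume that the $k_i$ in \eqref{eq:weighted} are integers. For each $k$ there is a matrix $O_k$ of size $2^k$ with entries in $\{0,\pm1\}$ and $O_k^\T O_k=kI$, namely the signed hypercube matrix of \citet{Huang}. Taking direct sums, we give all $O_{k_i}$ a common size $N$.

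The map $\Phi=\bigoplus_iO_{k_i}\otimes I_d$ pulls $B^{\oplus nN}$ back to the direct sum of $N$ copies of \eqref{eq:weighted}. It sends each move of a single such copy into $\mc D^{nN}$. Let $\Sigma$ be the direct sum of $N$ stabilizing move covariances of \eqref{eq:weighted}. Then $\Phi\Sigma\Phi^\T$ is a move covariance that stabilizes $B^{\oplus nN}$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}\label{proof:stab}

By Lemma~\ref{lem:leaf}, the question is whether $\Sigma(p)$ stabilizes $B^{\oplus k}$ for some state $p$ of $\bA^k$ with equilibrium marginals. If so, the trace $k\tau$ of the Jacobian is negative, and a symmetric $B$ is negative definite by Sylvester's law of inertia. Conversely, if $B$ is negative definite, every such $p$ works.

Assume then that $B$ is not symmetric and $\tau<0$. By Proposition~\ref{prop:moves}, after passing to a power we may assume that a move covariance $\Sigma_0=\sum_w\eta_www^\T$ stabilizes $B$.

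A \emph{mixture} is a finite family of states $q_a$ with probability weights $\alpha_a$ such that the vectors $y_a=Mq_a-x^*$ satisfy $\sum_a\alpha_ay_a=0$. Put
\[
\Sigma_{\rm in}=\sum_a\alpha_a\Sigma(q_a),\qquad\Sigma_{\rm out}=\sum_a\alpha_ay_ay_a^\T .
\]
The state $\sum_a\alpha_aq_a^{\otimes N}$ of the $N$-th power has equilibrium marginals and covariance $I\otimes\Sigma_{\rm in}+\eins\eins^\T\otimes\Sigma_{\rm out}$. The eigenvalues of its Jacobian are those of $B\Sigma_{\rm in}$ and $B(\Sigma_{\rm in}+N\Sigma_{\rm out})$. Taking $N$ large, it suffices to find a mixture, for some power of $\bA$, in which both $\Sigma_{\rm in}$ and $\Sigma_{\rm out}$ are stabilizing.

\paragraph{Step 1: The inner covariance.}
Let $\alpha$ be the product distribution with marginals $x^*$. For each $w$, fix two types whose difference is $w$. For each type $\gamma$, start with the point mass at $\gamma$. For each fixed pair containing $\gamma$, shift the mass $\eta\,\eta_w/\alpha_\gamma$ to the other type of the pair. The resulting distributions $q_\gamma$ satisfy $\sum_\gamma\alpha_\gamma q_\gamma=\alpha$ and
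\[
\Sigma_{\rm in}=2\eta\Sigma_0+O(\eta^2),\qquad\tr(B\Sigma_{\rm out})=\tau+O(\eta).
\]
For small $\eta$, the matrix $\Sigma_{\rm in}$ stabilizes $B$ and $\tr(B\Sigma_{\rm out})<0$. Both properties are open.

Mix each $q_\gamma$ with a small multiple of $\alpha$ to make it strictly positive. Perturb the weights to rational numbers, and restore the average $\alpha$ by adding a common small signed measure to all components. After repeating components, we obtain a mixture $q_1,\dots,q_m$ with equal weights, stabilizing $\Sigma_{\rm in}$, and $\sum_a\la y_a,By_a\ra<0$.

\paragraph{Step 2: Symmetrization.}
Index the factors of $\bA^{m!}$ by the permutations $\sigma$ of $[m]$, and put $\hat q_a=\bigotimes_\sigma q_{\sigma(a)}$ and $\hat y_a=(y_{\sigma(a)})_\sigma$. The new inner covariance is a direct sum of copies of the old one, so it is still stabilizing.

The Gram matrix $\la\hat y_a,B^{\oplus m!}\hat y_b\ra$ is invariant under simultaneous permutations of rows and columns. It has negative diagonal and zero row sums. It is therefore a negative multiple of $I-\frac1m\eins\eins^\T$. Consequently, the form is negative definite on the span $V$ of the $\hat y_a$, which is the range of the new outer covariance. Put $G=B^{\oplus m!}/V$. Then $\det(-G)>0$.

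Replace each $\hat q_a$ by $\hat q_a^{\otimes k}$. The range of $\Sigma_{\rm out}$ becomes the diagonal copy of $V$. An orthogonal change of coordinates among the $k$ factors identifies its Schur complement with $G\oplus B^{\oplus(k-1)m!}$. For large $k$ this form is stabilizable. If $B$ is indefinite, this follows from Lemma~\ref{lem:reduce}. Otherwise $B$ and $G$ are negative semidefinite, and it follows from Lemma~\ref{lem:hyp}.

\paragraph{Step 3: The outer covariance.}
Lift a stabilizing matrix for this Schur complement to $\Sigma'=\frac1J\sum_{j=1}^Jz_jz_j^\T$ with $z_j\in E^{k\,m!}$. Choose signed measures $\nu_j$ of total mass zero with $M\nu_j=z_j$. Replace each component $q$ by the $2J$ equally weighted components $q\pm\sqrt\eta\,\nu_j$, where $\eta>0$ is a new small parameter. This adds $\eta\Sigma'$ to $\Sigma_{\rm out}$ and subtracts it from $\Sigma_{\rm in}$. For small $\eta$ the components are states, $\Sigma_{\rm in}$ is still stabilizing, and $\Sigma_{\rm out}$ is stabilizing by Lemma~\ref{lem:scales}. \qed

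\subsection{Proof of Theorem~\ref{thm:class} (i)$\Rightarrow$(iii) and Theorem~\ref{thm:obs}}\label{proof:univ}

We first realize $X$ in a model with a free matrix and a free convex function. Embedding a given flow into a structured class of equations is in the spirit of \citet{Tao}, but here the embedded manifold must also attract.

\begin{lemma}\label{lem:model}
For every nowhere vanishing $X$ and every $(r,\veps)$, there are a matrix $F$ with $\det(-F)>0$ and a smooth function $\Psi_0$ with positive definite Hessian on an open convex set such that $F\nabla\Psi_0$ realizes $X$ with accuracy $(r,\veps)$.
\end{lemma}
\begin{proof}
\emph{An embedding in which the flow is almost a rotation.}
Cover $K$ by finitely many flow boxes. Choose smooth functions $\chi_1,\dots,\chi_m\ge0$, each supported in one box, such that $(\chi_j^2)_j$ embeds $K$. For instance, take bump functions and their products with square roots of positive local coordinates. Choose smooth functions $\phi_j$ with $X\phi_j=1$ near the support of $\chi_j$. For large $\omega$, define $h,z\colon K\to\C^m$ by
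\[
h_j=\chi_je^{i\omega\phi_j},\qquad z_j=\frac{Xh_j}{i\omega}=\Bigl(\chi_j+\frac{X\chi_j}{i\omega}\Bigr)e^{i\omega\phi_j}.
\]
We have $|h_j|^2=\chi_j^2$ and $|z_j|^2=\chi_j^2+\omega^{-2}(X\chi_j)^2$, so both maps are embeddings for large $\omega$. For a tangent vector $v$, with constants independent of $\omega$,
\begin{align*}
|dh(v)|^2&=\sum_j\bigl(d\chi_j(v)^2+\omega^2\chi_j^2\,d\phi_j(v)^2\bigr)\ge c|v|^2,\\
|d(z_j-h_j)(v)|&\le C\omega^{-1}|v|+|X\chi_j|\,|d\phi_j(v)| .
\end{align*}
As $\chi_j$ is smooth and nonnegative, $|X\chi_j|\le C\sqrt{\chi_j}\le C\omega^{-1/2}(1+\omega\chi_j)$. Hence
\[
|dz(v)-dh(v)|\le a\,|dh(v)|,\qquad a=O(\omega^{-1/2}).
\]
Fix $\omega$ so large that $(r+1)a<1/2$.

\emph{An attracting extension.}
Identify $K$ with $h(K)$ and let $\varpi$ be the nearest point projection onto $K$. Near $K$, put
\[
Z(\zeta)=z(\varpi\zeta)+(1+i/2)(\zeta-\varpi\zeta).
\]
The field $iZ$ equals $X/\omega$ on $K$. At points of $K$, its derivative sends a tangent vector $v$ to $iv$, up to an error of at most $a|v|$, and it sends a normal vector $n$ to $in-n/2$. Tangent vectors therefore grow or shrink at rate at most $a$, and the distance of a linearized solution to the tangent space decays at rate $1/2$. So $iZ$ realizes $X$.

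Moreover, $\|DZ-I\|<1$ on $K$ and $Z|_K=z$ is injective. Thus $Z$ is a diffeomorphism near $K$, and $-DZ^{-1}$ is Hurwitz there.

\emph{A convex potential.}
Let $\tilde h\colon\C^m\to\C^m$ be smooth and equal to $Z^{-1}$ near $z(K)$. On $\C^m\times\C^m$, regarded as a real space, put
\[
\Psi_0(\zeta,u)=\tfrac12|u|^2+\tfrac\delta2|\zeta-\tilde h(u)|^2,\qquad F=\begin{pmatrix}0&iI\\\delta^{-2}I&0\end{pmatrix}.
\]
The matrix $F$ is invertible and complex linear, so its real form satisfies $\det(-F)>0$. On any fixed ball, the Hessian of $\Psi_0$ has diagonal blocks $\delta I$ and $I+O(\delta)$ and off-diagonal blocks $O(\delta)$. It is positive definite for small $\delta$. The field $F\nabla\Psi_0$ reads
\[
\dot\zeta=iu+O(\delta),\qquad\delta\dot u=\zeta-\tilde h(u).
\]
Its critical manifold $u=Z(\zeta)$ has Hurwitz fast Jacobian $-DZ^{-1}$ and reduced field $iZ$. The lemma follows from (F).
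\end{proof}

We now prove both theorems together. For Theorem~\ref{thm:class}, omit all terms that refer to $A^{(0)}$, or formally take $c_0=1$.

By (i), there is a multi-game $\bA$ over $\mc B$ such that $\tau<0$ and $B$ is neither symmetric nor negative semidefinite. Then $B$ is indefinite. By Theorem~\ref{thm:stab}, after passing to a power there is a state $p_*$ with marginals $x^*$ whose covariance $\Sigma_*$ stabilizes $B$. All these properties are inherited by further powers, with tensor powers of $p_*$.

\paragraph{Step 1: Replacing $F$ by the given games.}
Take $F$ and $\Psi_0$ from Lemma~\ref{lem:model}. By Lemma~\ref{lem:reduce} with $G=B$, after passing to a further power there are a surjection $\pi$ on $E$ with kernel $V$ and a matrix $\Sigma_V\ge0$ with range $V$ such that $\Sigma_V$ stabilizes $B|_V$ and $\pi B^{-1}\pi^\T=F^{-1}$. The multi-game $\bA$ and the state $p_*$ are fixed from now on.

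Put $\Lambda=F\pi B^{-1}$, so that $\Lambda\pi^\T=I$. The kernel of $\Sigma_V$ is the range of $\pi^\T$. Hence $\zeta=\Lambda\theta$ and $u=\Sigma_V\theta\in V$ are linear coordinates on $E$. The function
\[
\Psi(\theta)=\Psi_0(\Lambda\theta)+\tfrac1{2\delta}\la\theta,\Sigma_V\theta\ra
\]
has positive definite Hessian on an open convex set $\Omega\subset E$. In these coordinates, the field $Y=B\nabla\Psi$ reads
\[
\dot\zeta=F\nabla\Psi_0(\zeta),\qquad\delta\dot u=\Sigma_VBu+\delta\,\Sigma_VB\Lambda^\T\nabla\Psi_0(\zeta).
\]
By (F), it realizes $X$ for small $\delta$. After multiplying $\Psi$ by a constant, we have $\iota^*Y=X'$. The field $X'$ can be made as close to $X$ as we wish.

\paragraph{Step 2: The observed game.}
Let $x_t$ denote $x$ composed with the time-$t$ map of $X$. By the ergodic theorem, $x$ has mean $x^0$ for every invariant probability measure. Hence the averages $\frac1T\int_0^Tx_t\,dt$ converge to $x^0$ uniformly. The function $g=-\frac1T\int_0^T(T-t)(x_t-x^0)\,dt$ satisfies
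\[
Xg=x-\frac1T\int_0^Tx_t\,dt .
\]
Fix $T$ so large that $x^0+Xg$ is uniformly close to $x$. Then carry out Step~1 so accurately that $x^0+X'g$ is still close to $x$. Choose a smooth $\tilde g\colon\Omega\to T_0\mc S_{c_0}$ such that $\tilde g\circ\iota$ is $C^1$-close to $g$. We can arrange that $\tilde x=x^0+D\tilde g\,Y$ takes values in $\mc S_{c_0}$ near $\iota(K)$, and that $|\tilde x\circ\iota-x|<\veps/2$.

For $\lambda>0$, put $\varphi=-\lambda^{-1}B^{(0)}\tilde g$ and consider
\begin{equation}\label{eq:ideal}
\dot\theta_0=B^{(0)}\bigl(\sm(\theta_0+\varphi(\theta))-x^0\bigr),\qquad\dot\theta=\lambda Y(\theta).
\end{equation}
The variable $u=\theta_0+\varphi(\theta)$ satisfies $\dot u=B^{(0)}(\sm(u)-\tilde x(\theta))$. In the time $\lambda t$, this is a slow--fast system. Its fast Jacobian $B^{(0)}R_{\tilde x}$ is Hurwitz, because $B^{(0)}$ is negative definite. By (F), for small $\lambda$ the system \eqref{eq:ideal} realizes $X$ with time factor $\lambda$, and $\sm(u)$ is within $\veps$ of $x$ on the invariant manifold.

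Since $B\Sigma_*$ is Hurwitz, there are $b_*>0$ and a quadratic norm in which every equation $\dot v=B\Sigma(t)v$, with $\Sigma(t)$ uniformly close to $\Sigma_*$, contracts at rate $b_*$. There is also $a_*$ such that the linearized flow of every $X'$ with $\|X'-X\|_{C^r}<\veps$ grows at rate at most $a_*$ in both time directions. We fix $\lambda$ so small that, in addition,
\begin{equation}\label{eq:gap}
(r+1)\lambda a_*<b_* .
\end{equation}
We then rename $\lambda\Psi$ as $\Psi$.

\paragraph{Step 3: Approximation by a Laplace transform.}
Let $\Omega'$ be a relatively compact open neighborhood in $\Omega$ of the $\theta$-projection of the invariant manifold. Let $\Psi^*$ be the Legendre transform of $\Psi$, defined on the open set $\nabla\Psi(\Omega)$. Let $\chi\ge0$ be a smooth function with compact support in that set, equal to $1$ near $\nabla\Psi(\overline{\Omega'})$. For $j\in[c_0]$ and $L>0$, put
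\[
I_j(\theta)=\int\chi(y)\exp\Bigl(\varphi_j(\nabla\Psi^*(y))+L\bigl(\la\theta,y\ra-\Psi^*(y)\bigr)\Bigr)\,dy .
\]
For $\theta\in\overline{\Omega'}$, the function $\la\theta,y\ra-\Psi^*(y)$ has the unique maximizer $y=\nabla\Psi(\theta)$. The maximum is nondegenerate and equals $\Psi(\theta)$. Substitute $y=\nabla\Psi(\theta)+s/\sqrt L$. After division by $e^{L\Psi(\theta)}$, each $\theta$-derivative of the integrand is bounded by a polynomial in $s$ times a fixed Gaussian. Dominated convergence gives, with $d=\dim E$,
\[
L^{d/2}e^{-L\Psi}I_j\longrightarrow(2\pi)^{d/2}(\det\nabla^2\Psi)^{1/2}\,e^{\varphi_j}\qquad(L\to\infty),
\]
uniformly on $\overline{\Omega'}$ with all derivatives.

Define $\Phi(\theta_0,\vartheta)=\log\sum_je^{\theta_{0,j}}I_j(\vartheta/\sqrt L)$ and consider
\begin{equation}\label{eq:laplace}
\dot\theta_0=B^{(0)}(\nabla_{\theta_0}\Phi-x^0),\qquad\dot\vartheta=B\nabla_\vartheta\Phi ,
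\end{equation}
where $\nabla_{\theta_0}\Phi\in\mc S_{c_0}$ is the gradient in $\R^{c_0}$. In the variable $\theta=\vartheta/\sqrt L$, this system converges to \eqref{eq:ideal} with all derivatives, and $\nabla_{\theta_0}\Phi$ converges to $\sm(\theta_0+\varphi(\theta))$. By (P), we can fix $L$ so that \eqref{eq:laplace} realizes $X$ and $\nabla_{\theta_0}\Phi$ is within $\veps$ of $x$ on the invariant manifold.

Finally, write
\[
I_j(\vartheta/\sqrt L)=\EE\bigl[h_j(S)e^{\la\vartheta,S\ra}\bigr],
\]
where $S$ is a centered Gaussian vector with covariance $\Sigma_*$ and the $h_j\ge0$ are continuous with compact support.

\paragraph{Step 4: The initial state.}
Consider the multi-game $(A^{(0)},\bA^N)$ and the state
\begin{equation}\label{eq:state}
p^N(j,\gamma^1,\dots,\gamma^N)\ \propto\ \Bigl(h_j(S_N)+\frac1N\Bigr)\prod_{\nu=1}^Np_*(\gamma^\nu),\qquad S_N=\frac1{\sqrt N}\sum_{\nu=1}^N\xi(\gamma^\nu).
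\end{equation}
Its leaf has coordinates $(\theta_0,\theta^1,\dots,\theta^N)$. By exchangeability, the subspace $\theta^1=\dots=\theta^N=\vartheta/\sqrt N$ is invariant. On this subspace, \eqref{eq:leaf} is the system \eqref{eq:laplace} with $\Phi$ replaced by
\[
\Phi_N(\theta_0,\vartheta)=\log\sum_je^{\theta_{0,j}}\,\EE_{p_*^{\otimes N}}\Bigl[\Bigl(h_j(S_N)+\frac1N\Bigr)e^{\la\vartheta,S_N\ra}\Bigr],
\]
and $\nabla_{\theta_0}\Phi_N$ is the marginal of $A^{(0)}$.

Under $p_*^{\otimes N}$, the vector $S_N$ converges in law to $S$, and its exponential moments are bounded uniformly in $N$. Thus $\Phi_N\to\Phi$ locally uniformly with all derivatives. By (P), for large $N$ the dynamics on the invariant subspace realizes $X$, with time factor $\lambda$ and the required marginal.

It remains to check attraction in the other directions of the leaf. At a point of the invariant subspace, exchangeability shows that the linearization preserves the complement $\{v_0=0,\ \sum_\nu v^\nu=0\}$. It acts there by
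\[
\dot v^\nu=B\Sigma^\perp v^\nu,\qquad\Sigma^\perp=\tfrac12\,\EE\bigl[(\xi(\gamma^1)-\xi(\gamma^2))(\xi(\gamma^1)-\xi(\gamma^2))^\T\bigr],
\]
where the expectation is taken in the current state. Fixing $\gamma^1$ and $\gamma^2$ changes $S_N$ only by $O(N^{-1/2})$. Hence their joint law in the current state tends to $p_*\otimes p_*$, locally uniformly in $(\theta_0,\vartheta)$. It follows that $\Sigma^\perp\to\Sigma_*$ uniformly along the invariant manifold.

For large $N$, the complementary directions therefore contract at rate $b_*$. By \eqref{eq:gap}, condition (b) of Definition~\ref{def:real} holds in the whole leaf. The field \eqref{eq:leaf} and the marginals depend smoothly on $p$. By (P), the same conclusions hold for all states $p$ near $p^N$. \qed

\end{document}
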